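\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\title{Smooth exact parametric penalty functions\\ for nonholonomic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study constraints $G(x)=0$, with values in $\R^n$, whose derivative need not be surjective and is only assumed to
cover, uniformly in $x$, the values of given smooth vector fields. The model case is the terminal constraint of a
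control-affine system with unconstrained $L^1$ controls, where the usual constraint qualification fails at singular
controls. We look for penalty terms $V(G(x),q)$ of Huyer--Neumaier type, which are smooth except at one value of the
parameter $q$. We prove that a term with uniformly positive slope along the vector fields and the parameter exists for
every target point if and only if the vector fields are locally controllable, and that one scalar parameter suffices.
For every Lipschitz objective and all large values of the penalty parameter, the resulting penalty function is exact
and has no infeasible stationary points. When Lie brackets of length at most $s$ span $\R^n$ everywhere, we give a
formula for such a term with several parameters. If the vector fields have constant rank less than $n$, no coercive
non-parametric term that is smooth away from the target has the slope property. We also treat the minimum energy
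problem for driftless systems whose trajectories are bounded for bounded sets of controls. If $s \ge 2$, the gradient
method with the explicit term reduces the terminal error to $\varepsilon$ in $O(\varepsilon^{1-4s})$ iterations from
any initial control, provided the penalty parameter is large enough for that starting point.
\end{abstract}

\section{Introduction}

One would like a penalty function to be smooth, to be exact, and to have no infeasible stationary points. Huyer and
Neumaier \cite{HuyerNeumaier} reconciled the first two requirements by adding a variable $p \ge 0$. For the constraint
$G(x)=0$ their penalty term is, in its simplest form,
\begin{equation} \label{HN}
  \frac{1}{p}\,|G(x) - p w|^2 + p,
\end{equation}
where $w$ is a fixed vector. This term is smooth for $p>0$ and singular at $p=0$, and smoothness of a parametric
penalty function is understood in the same sense below. Dolgopolik \cite{Dolgopolik} built a general theory in which
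the parameter ranges over a metric space, and called penalty functions with the third property
\textit{feasibility-preserving}.

That theory leaves open whether parameters can enlarge the class of problems to which penalty methods apply. The term
\eqref{HN} is exact essentially when the nonsmooth term $|G(x)|$ is exact \cite[Corollary~4.8]{Dolgopolik}. It is shown
to be feasibility-preserving under a uniform constraint qualification \cite[Theorem~4.10]{Dolgopolik} of the kind that
already serves the nonsmooth term.

This constraint qualification fails for an important class of problems. Let $G(u)=y(1)$ be the endpoint map of a system
\begin{equation} \label{Driftless}
  \dot y = B(y) u, \qquad y \in \R^n, \quad u \in \R^m,
\end{equation}
with $m<n$. Even if the system is controllable, $G'(u)$ is not surjective at some controls, which are called singular.
They produce infeasible local minimizers of the standard penalty functions for all values of the penalty parameter
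(Example~\ref{Ex_Martinet}). They also produce optimal controls without Lagrange multipliers \cite{Montgomery}, at which
these functions cannot be exact. Perturbing the target does not remove singular controls in general, since an endpoint
map may have no regular values \cite{LerarioRizziTiberio}.

Exact penalization of terminal constraints by the nonsmooth term $|G|$ was studied in \cite{DolgopolikControl}. For
nonlinear systems, local exactness is proved there when the linearized system is controllable, and the global results
require further assumptions on the system. For analytic data, Scagliotti \cite{Scagliotti} proved convergence of the
gradient flow of a smoothly penalized energy to a critical point, which need not be feasible. Singular controls are also
a principal obstacle for the continuation method of motion planning \cite{SussmannContinuation,Chitour}. Steering
algorithms that work in their presence are known \cite{Sontag,ChitourJeanLong}, but they use specially designed controls
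and do not provide an exact penalty function.

The goal of this article is to show that a singular parameter overcomes this difficulty. We replace surjectivity of
$G'(x)$ by the inequality
\begin{equation} \label{Regularity}
  \| G'(x)^* \xi \| \ge \tau\, | B(G(x))^T \xi | \qquad \forall x, \ \forall \xi \in \R^n,
\end{equation}
which endpoint maps on $L^1$ satisfy at every control. We consider terms $V(G(x),q)$, where $V$ depends only on the
smooth vector fields $B$ and on the target. We call $V$ \textit{$B$-steep} if its slope along $B$ and $q$ is bounded
away from zero. The results are as follows.
\begin{enumerate}
\item A $B$-steep singular term exists for every target point if and only if \eqref{Driftless} is locally controllable
at every point. In this case one scalar parameter suffices (Theorem~\ref{Th_Characterization}). Under
\eqref{Regularity}, such a term is exact and feasibility-preserving on the whole space for every Lipschitz objective
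(Proposition~\ref{Prp_Transfer}).

\item If Lie brackets of bounded length span $\R^n$ at every point, then a $B$-steep term is given by formula
\eqref{ExplicitTerm}, a nonlinear version of \eqref{HN} in which the shift depends on additional angular parameters.
Near the target its infimum over the parameters has the smallest possible order (Theorem~\ref{Th_Explicit}).

\item If $B$ has constant rank less than $n$, then no coercive term that is smooth away from its zero is $B$-steep,
either without parameters or with parameters in $\R^k$ (Proposition~\ref{Prp_Obstruction}).

\item For the minimum energy problem, under a boundedness assumption on trajectories, a $B$-steep term is exact and
feasibility-preserving on bounded sets (Theorem~\ref{Th_Energy}). With the term \eqref{ExplicitTerm} and a large
penalty parameter, the gradient method approaches feasibility at a polynomial rate (Theorem~\ref{Th_Gradient}).
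\end{enumerate}

The proofs use ideas from feedback stabilization. The third result is a form of Brockett's obstruction \cite{Brockett}.
The scalar parameter plays the role of time in a time-varying feedback, which is the means by which Coron \cite{Coron}
circumvented that obstruction (see also \cite{MorinPometSamson}). The angular parameters come from the transverse
functions of Morin and Samson \cite{MorinSamson}. Exact penalization requires more than stabilization, namely a bound on
the slope that is uniform over $\R^n$ and up to the singular value of the parameter. Establishing this bound is the main
work of the article.

The paper is organised as follows. Section~\ref{Sect_Prelim} collects notation and quoted results. In
Section~\ref{Sect_Steep} we introduce steep penalty terms. Section~\ref{Sect_Explicit} contains the explicit
construction, and Section~\ref{Sect_OneParameter} the existence criterion. Optimal control problems are treated in
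Section~\ref{Sect_Control}.

\section{Preliminaries}
\label{Sect_Prelim}

As in \cite{Dolgopolik}, the \textit{rate of steepest descent} of a function $g$ on a metric space, at a point $x$ where
$g$ is finite, is
$$
  g^{\downarrow}(x) = \liminf_{x' \to x} \frac{g(x') - g(x)}{\dist(x', x)}
$$
(it equals $+\infty$ at isolated points), and $x$ is \textit{inf-stationary} if $g^{\downarrow}(x) \ge 0$. A product of
metric spaces carries the sum of the metrics. We write $|\cdot|$ for the Euclidean norm, $D(\rho)$ for the closed ball
of radius $\rho$ about $0 \in \R^n$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the norms of $L^1([0,1];\R^m)$ and
$L^2([0,1];\R^m)$. Smooth means $C^\infty$.

Throughout, $n \ge 2$ and $B(y)$ is an $n \times m$ matrix whose columns $B_1, \ldots, B_m$ are smooth vector fields on
$\R^n$. We put $[A,Z] = DZ \, A - DA \, Z$, and for a word $I = (i_1, \ldots, i_l)$ of length $|I| = l$ we put
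$$
  B_I = [B_{i_1}, [B_{i_2}, \ldots, [B_{i_{l-1}}, B_{i_l}] \ldots ]].
$$
By the Jacobi identity, $[B_I, B_J]$ is a linear combination, with constant coefficients, of the fields $B_K$ with
$|K| = |I| + |J|$.

Let $d(y,y') \in [0,+\infty]$ be the infimum of $\|u\|_1$ over controls that steer \eqref{Driftless} from $y$ to $y'$.
This function is symmetric and satisfies the triangle inequality. We write $d(y) = d(y,0)$.

\begin{definition}
The system $B$ is \textit{locally controllable} if for all $y \in \R^n$ and $\varepsilon > 0$ the set
$\{ y' \mid d(y,y') < \varepsilon \}$ is a neighbourhood of $y$. It has \textit{step at most $s$} if the vectors
$B_I(y)$, $|I| \le s$, span $\R^n$ for every $y$.
\end{definition}

If the brackets of all lengths span $\R^n$ at every point, then $B$ is locally controllable by the Chow--Rashevskii
theorem. For analytic fields the converse follows from Nagano's theorem (see \cite[Chapter~5]{AgrachevSachkov}). We use
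three further classical results.

\begin{theorem}[Orbit theorem \cite{SussmannOrbits}] \label{Th_Orbit}
Let $\mathcal{F}$ be a family of complete smooth vector fields on a manifold, and let $\Gamma$ be the group generated by
their flows. Every orbit of $\Gamma$ is an immersed submanifold, and its tangent space at $y$ is spanned by the vectors
$(\Psi_* W)(y)$ with $\Psi \in \Gamma$ and $W \in \mathcal{F}$.
\end{theorem}

We denote the flow of a vector field $A$ by $e^{tA}$.

\begin{theorem}[Nagel, Stein and Wainger \cite{NagelSteinWainger}] \label{Th_NSW}
Let smooth fields $Y_1, \ldots, Y_m$ have step at most $s$. There exist a neighbourhood $U$ of $0$ and $C>0$ with the
following property. If $z \in U$ is joined to $0$ by a solution of $\dot z = \sum_{|I| \le s} a_I(t) Y_I(z)$,
$t \in [0,1]$, with $|a_I(t)| \le \delta^{|I|}$, then $e^{A}(z) = 0$ for some $A = \sum_{|I| \le s} c_I Y_I$ with
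constant coefficients $|c_I| \le (C \delta)^{|I|}$.
\end{theorem}

\begin{theorem}[Krasnosel'ski\u{\i}; see \cite{Amann}] \label{Th_Degree}
Let $g \in C^1(\R^l)$, let $g(z) \to +\infty$ as $|z| \to \infty$, and let $\nabla g \ne 0$ outside a bounded set. Then
$\nabla g$ has degree one on every sufficiently large sphere centred at the origin.
\end{theorem}

Finally, we record two identities. Let $y(t) = e^{tA}(y)$ and let $\xi(t)$ solve $\dot\xi = - DA(y(t))^T \xi$, so that
$\xi(0) = De^{A}(y)^T \xi(1)$. We call $\zeta(t) = (y(t), \xi(t))$ a \textit{lifted trajectory} of $A$. For a vector
field $Z$ put $H_Z(y,\xi) = \langle \xi, Z(y) \rangle$. Then
\begin{equation} \label{LiftIdentities}
  \frac{d}{dt} H_Z(\zeta(t)) = H_{[A,Z]}(\zeta(t)), \qquad
  \big\langle \xi(1), \partial_\alpha e^{A}(y) \big\rangle = \int_0^1 H_{\partial_\alpha A}(\zeta(t)) \, dt,
\end{equation}
where in the second identity $A$ depends smoothly on a parameter $\alpha$. The first identity is a direct computation,
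and the second follows by differentiating $\langle \xi(t), \partial_\alpha y(t) \rangle$ in $t$.

\section{Steep singular penalty terms}
\label{Sect_Steep}

\subsection{Exactness and feasibility preservation}

Let $X$ be a Banach space and let $G \colon X \to \R^n$ be continuously differentiable. Consider the problem
$$
  \min f(x) \quad \text{subject to} \quad G(x) = 0, \eqno{(\mathcal{P})}
$$
and put $\Omega = G^{-1}(0)$. We say that $G$ is \textit{$B$-regular} with constant $\tau \in (0,1]$ if
\eqref{Regularity} holds. When $B$ is the identity matrix, this is uniform surjectivity of $G'(x)$.

For $N \ge 0$ let $\T^N = (\R / 2\pi\mathbb{Z})^N$, and let $P_N$ be the cone over $\T^N$. It consists of the points
$q = (p,\theta) \in (0,+\infty) \times \T^N$, with the Riemannian metric $dp^2 + p^2 |d\theta|^2$, and of the vertex
$q_0$, which corresponds to $p=0$. The space $P_N$ is complete, and $P_0 = \R_+$. Away from the vertex the norm of a
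gradient is given by $|\nabla_q V|^2 = (\partial_p V)^2 + p^{-2} |\nabla_\theta V|^2$.

\begin{definition} \label{Def_Term}
A function $V \colon \R^n \times P_N \to [0,+\infty]$ is a \textit{singular term} with target $0$ if
\begin{enumerate}
\item $V(0,q_0) = 0$, and $V(y,q_0) = +\infty$ for $y \ne 0$;
\item on the set $\{ p > 0 \}$ the function $V$ is finite and smooth, satisfies $V \ge p$, and has infimum zero;
\item the sets $\{ V \le c \}$, $c \in \R$, are compact.
\end{enumerate}
It is \textit{$B$-steep} with constant $a>0$ if
$$
  \sigma(y,q) := \max\big\{ |B(y)^T \nabla_y V(y,q)|, \ |\nabla_q V(y,q)| \big\} \ge a \quad \text{whenever } p > 0.
$$
Terms with any other target point are defined in the same way.
\end{definition}

Given the first two conditions, the third means that on each set $\{V \le c\}$ the variable $y$ is bounded and tends to
zero as $p \to 0$. It excludes terms that lack stationary points merely because descent curves can run into $p=0$ at an
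infeasible point, as happens in \cite[Example~1]{Dolgopolik}.

A singular term defines the parametric penalty function
$$
  F_\lambda(x,q) = f(x) + \lambda \varphi(x,q), \qquad \varphi(x,q) = V(G(x), q).
$$
The next proposition explains why steepness is the property to look for. Its proof is the standard argument based on
Ekeland's principle (cf.~\cite[Theorem~3.6 and Proposition~3.14]{Dolgopolik} and \cite[Theorem~2]{DolgopolikControl}).

\begin{proposition} \label{Prp_Transfer}
Let $G$ be $B$-regular with constant $\tau$, and let $V$ be a $B$-steep singular term with constant $a$. Then
$\Omega \ne \emptyset$ and
\begin{equation} \label{ErrorBound}
  \varphi(x,q) \ge \tau a \dist(x,\Omega) \qquad \forall (x,q) \in X \times P_N.
\end{equation}
Suppose also that $f$ is Lipschitz continuous on $X$ with constant $L>0$, and $\lambda > L/(\tau a)$. Then $(x,q)$ is a
global minimizer, a local minimizer, or an inf-stationary point of $F_\lambda$ if and only if $q=q_0$, $x \in \Omega$,
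and $x$ has the same property for the restriction of $f$ to $\Omega$. In particular, $F_\lambda$ is
feasibility-preserving on $X$, and it is exact whenever $(\mathcal{P})$ has a solution.
\end{proposition}

\begin{proof}
At a point with $p>0$, varying $x$ and $q$ separately gives
\begin{equation} \label{Slope}
  \varphi^{\downarrow}(x,q) \le - \max\big\{ \| G'(x)^* \nabla_y V \|, \ |\nabla_q V| \big\} \le - \tau a.
\end{equation}
The function $\varphi$ is lower semicontinuous. Let $\varphi(x,q) < +\infty$ and $0 < a' < \tau a$. Ekeland's principle
yields a point $(x',q')$ at which $\varphi$ is finite, $\varphi^{\downarrow}(x',q') \ge -a'$, and
$a' \|x - x'\| \le \varphi(x,q)$. By \eqref{Slope} one has $q'=q_0$, and hence $x' \in \Omega$. This proves
\eqref{ErrorBound}.

Inequality \eqref{Slope} also gives $F_\lambda^{\downarrow} \le L - \lambda \tau a < 0$ for $p>0$. Thus all
inf-stationary points, and in particular all minimizers, lie in $\Omega \times \{q_0\}$, where $F_\lambda = f$. This
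proves the ``only if'' part.

Conversely, let $x \in \Omega$ and let $(x',q)$ be arbitrary. Choose $x'' \in \Omega$ with
$$
  \|x' - x''\| \le \min\{ 2, \lambda \tau a / L \} \dist(x',\Omega).
$$
Then $F_\lambda(x',q) \ge f(x'')$ by \eqref{ErrorBound}, and $\|x'' - x\| \le 3 \|x' - x\|$. Each of the three properties
therefore passes from $x$ to $(x,q_0)$.
\end{proof}

Steepness also forces a lower bound on $V$ itself.

\begin{lemma} \label{Lmm_LowerBound}
If $V$ is a $B$-steep singular term with constant $a$, then $V(y,q) \ge a\, d(y)$ for all $(y,q)$.
\end{lemma}

\begin{proof}
We may assume that $p>0$. Consider the maximal solution, starting at $(y,q)$, of
$$
  \dot y = B(y) u, \qquad u = - B(y)^T \nabla_y V, \qquad \dot q = - \nabla_q V
$$
in the set $\{p>0\}$. Along it $-\dot V = |u|^2 + |\nabla_q V|^2 \ge \max\{ a^2, a|u| \}$. Hence the solution exists only
for a finite time, and $a \int |u| \, dt \le V(y,q)$. It stays in a compact sublevel set of $V$ and leaves every compact
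subset of $\{p>0\}$, so it converges to $(0,q_0)$. After a rescaling of time, $u$ steers $y$ to $0$.
\end{proof}

\subsection{Why a singular parameter is needed}

\begin{proposition} \label{Prp_Obstruction}
Let $B(y)$ have constant rank less than $n$. Let $k \ge 0$, and let $V \colon \R^n \times \R^k \to \R$ be continuously
differentiable outside a compact set and tend to $+\infty$ at infinity. Then the set of points $(y,q)$ at which
$$
  B(y)^T \nabla_y V(y,q) = 0, \qquad \nabla_q V(y,q) = 0
$$
is unbounded.
\end{proposition}

\begin{proof}
Suppose that this set is bounded. Then $\nabla V \ne 0$ outside a bounded set. Multiplying $V$ by a function that
vanishes on a large ball and equals one near infinity, we may apply Theorem~\ref{Th_Degree}. Thus $\nabla V$ has degree
one on every large sphere.

The spaces $\ker B(y)^T$ form a vector bundle of positive rank over $\R^n$, and this bundle is trivial. Let $\nu$ be a
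continuous section without zeros. The field $-(\nu(y),0)$ has degree zero on every sphere. Hence the linear homotopy
between this field and $\nabla V$ vanishes somewhere on each large sphere. At such a point $\nabla V$ is a multiple of
$(\nu(y),0)$, so both equations hold, which is a contradiction.
\end{proof}

\begin{remark}
Let $(\bar y, \bar q) \ne (0,0)$ be one of these points, and let $G$ be the endpoint map of \eqref{Driftless} with
initial state $\bar y$. Then $G(0) = \bar y$ and $G'(0) u = B(\bar y) \int_0^1 u \, dt$, so $V(G(u),q)$ has zero
derivative at $(0,\bar q)$. For $f(u) = \|u\|_1$ or $f(u) = \frac12\|u\|_2^2$, this point is inf-stationary for
$F_\lambda$ for every $\lambda$. Thus no term of this kind is feasibility-preserving for all initial states.
\end{remark}

\section{An explicit steep term}
\label{Sect_Explicit}

In this section $B$ has step at most $s$. Without loss of generality $s \ge 2$.

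\subsection{Normalization of the vector fields}

We first rescale the fields, so that no assumptions on their behaviour at infinity are needed.

\begin{lemma} \label{Lmm_Normalization}
There exist smooth functions $\chi \colon \R^n \to (0,1]$ and $h \colon \R^n \to \R_+$, and constants $C, c > 0$, such
that the fields $Y_i = \chi B_i$ have step at most $s$, their brackets $Y_I$ with $|I| \le s$ are bounded, and
\begin{gather}
  |\langle \xi, Y_J(y) \rangle| \le C \max_{|I| \le s} |\langle \xi, Y_I(y) \rangle|
  \qquad \text{for } |J| \le 2s, \label{Closure} \\
  h(0) = 0, \qquad h(y) \ge |y|^2, \qquad
  \max_{|I| \le s} |\langle \nabla h(y), Y_I(y) \rangle| \ge c \sqrt{h(y)} \label{Kinematic}
\end{gather}
for all $y, \xi \in \R^n$.
\end{lemma}

\begin{proof}
For a smooth function $\beta$ and a word $K$ of length $l$ one has
$$
  [\chi B_i, \beta \chi^l B_K] = \beta \chi^{l+1} B_{(i,K)}
  + \big( \chi B_i \beta + l \beta B_i \chi \big) \chi^l B_K - \big( \beta \chi^{l-1} B_K \chi \big) \chi B_i.
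$$
By induction,
\begin{equation} \label{Triangular}
  Y_J = \chi^{|J|} B_J + \sum_{|K| < |J|} \beta_{JK} \, \chi^{|K|} B_K,
\end{equation}
where the $\beta_{JK}$ are polynomials in $\chi$ and its iterated derivatives along $B_1, \ldots, B_m$ of order less than
$|J|$.

Since $B$ has step at most $s$, there is a continuous function $M \ge 1$ such that for $|J| \le 2s$
$$
  |B_J(y)| \le M(y), \qquad |\langle \xi, B_J(y) \rangle| \le M(y) \max_{|I| \le s} |\langle \xi, B_I(y) \rangle|.
$$
Take a locally finite smooth partition of unity $\{\psi_j\}$ with compact supports and put
$\chi = \sum_j \varepsilon_j \psi_j$. For sufficiently small $\varepsilon_j>0$ one has $\chi M \le 1$, and the iterated
derivatives of $\chi$ along the $B_i$ of order at most $2s$ are bounded. Then the coefficients in \eqref{Triangular} and
the fields $Y_I$, $|I| \le s$, are bounded.

Put $\nu = \max_{|I| \le s} \chi^{|I|} |\langle \xi, B_I \rangle|$. For $s < |K| \le 2s$ the inequality $\chi M \le 1$
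gives $\chi^{|K|} |\langle \xi, B_K \rangle| \le \nu$. Hence $|\langle \xi, Y_J \rangle| \le C \nu$ for $|J| \le 2s$.
The system \eqref{Triangular} with $|J| \le s$ is triangular, with unit diagonal and bounded entries, so
$\nu \le C \max_{|I| \le s} |\langle \xi, Y_I \rangle|$. This proves \eqref{Closure} and shows that the $Y_i$ have step
at most $s$.

Finally, let $\omega(t) > 0$ be the minimum of $\max_{|I| \le s} |\langle \xi, Y_I(y) \rangle|$ over $|y| = t$ and
$|\xi| = 1$. Choose a smooth function $\eta$ with $\eta(t) = t$ on $[0,1]$, $\eta' \ge 1$, and $\eta' \omega \ge 1$ on
$[2,+\infty)$. Then $h(y) = \eta(|y|)^2$ satisfies \eqref{Kinematic}.
\end{proof}

If the fields $B_J$, $|J| \le 2s$, are bounded and the fields $B_I$, $|I| \le s$, span $\R^n$ uniformly, one can simply
take $\chi = 1$ and $h(y) = |y|^2$.

\subsection{A nonlinear shift}

For $r \in (0,1]$ put
$$
  Z_I = r^{|I|} Y_I, \qquad H_I = H_{Z_I}, \qquad \| (y,\xi) \|_r = \max_{|I| \le s} |H_I(y,\xi)|.
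$$
Since $r^{|J|} \le r^{|I|}$ whenever $|I| \le s < |J|$, inequality \eqref{Closure} implies
\begin{equation} \label{ScaledClosure}
  |H_{[Z_I, Z_J]}(\zeta)| \le C \| \zeta \|_r \qquad \text{for } |I|, |J| \le s,
\end{equation}
with $C$ independent of $r$ and $\zeta$.

List the words with $2 \le |I| \le s$ as $I_1, \ldots, I_k$ in order of non-decreasing length, and write
$I_j = (i_j, J_j)$, so that $Z_{I_j} = [Z_{i_j}, Z_{J_j}]$. Let $\theta \in \T^N$, $N = 2k+m$, have the components
$\theta_1, \ldots, \theta_k$ and $\vartheta_I$, $|I| \le s$. Given $\kappa \in (0,1)$, put
$\kappa_j = \kappa^{2^{k-j}}$ and define
\begin{gather*}
  A_j = \kappa_j \big( \cos\theta_j \, Z_{i_j} + \sin\theta_j \, Z_{J_j} \big) \quad (1 \le j \le k), \qquad
  A_{k+1} = \sum_{|I| \le s} \sin\vartheta_I \, Z_I, \\
  \Phi_{r,\theta} = e^{A_{k+1}} \circ e^{A_k} \circ \cdots \circ e^{A_1}.
\end{gather*}
These fields are bounded. Hence $\Phi_{r,\theta}$ is a diffeomorphism of $\R^n$ that depends smoothly on $(r,\theta)$,
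and
\begin{equation} \label{Displacement}
  |\Phi_{r,\theta}(y) - y| \le C r.
\end{equation}
It will replace the shift $y \mapsto y - p w$ in \eqref{HN}. The use of one circle for each bracket, with amplitudes of
different orders, is due to Morin and Samson \cite{MorinSamson}. The following lemma is a version of their
transversality property that is uniform in $y$ and $r$.

\begin{lemma} \label{Lmm_Transversality}
For every sufficiently small $\kappa$ there exists $C>0$ with the following property. Let $r \in (0,1]$,
$\theta \in \T^N$ and $y, \xi \in \R^n$, and put $z = \Phi_{r,\theta}(y)$ and $\xi_0 = D\Phi_{r,\theta}(y)^T \xi$. Then
\begin{multline*}
  \| (y,\xi_0) \|_r + \| (z,\xi) \|_r + \big| \langle \xi, r \partial_r \Phi_{r,\theta}(y) \rangle \big| \\
  \le C \Big( r |B(y)^T \xi_0|
  + \max_{1 \le j \le k} \big| \langle \xi, \partial_{\theta_j} \Phi_{r,\theta}(y) \rangle \big| \Big).
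\end{multline*}
\end{lemma}

\begin{proof}
In this proof the constants $C$ and $C_j$ do not depend on $\kappa$, $r$, $\theta$, $y$ or $\xi$. Join
$\zeta_0 = (y,\xi_0)$ to $(z,\xi)$ by consecutive lifted trajectories of $A_1, \ldots, A_{k+1}$. Let $\zeta_j$ be the end
of the $j$th piece, and put $\mu = \|\zeta_0\|_r$.

By \eqref{LiftIdentities}, \eqref{ScaledClosure} and Gronwall's inequality, $\|\zeta\|_r \le C \mu$ along the whole
curve. Each field $r \partial_r A_j$ is a combination of the $Z_I$ with bounded constant coefficients. Hence the second
identity in \eqref{LiftIdentities} gives $|\langle \xi, r \partial_r \Phi_{r,\theta}(y) \rangle| \le C \mu$. It remains
to estimate $\mu$.

The numbers $\kappa_j$ increase with $j$, so for $j \le k$ and $|I| \le s$ one has
\begin{equation} \label{SmallChange}
  |H_I(\zeta) - H_I(\zeta_0)| \le C \kappa_j \mu \quad \text{along the first } j \text{ pieces}.
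\end{equation}
Put $A_j' = \partial_{\theta_j} A_j$ and $\Delta_j = \langle \xi, \partial_{\theta_j} \Phi_{r,\theta}(y) \rangle$.
Observe that $[A_j, A_j'] = \kappa_j^2 Z_{I_j}$ for every value of $\theta_j$. Applying both identities
\eqref{LiftIdentities} on the $j$th piece $\zeta(t)$, one obtains
\begin{equation} \label{AngleDerivative}
  \Delta_j = \int_0^1 H_{A_j'}(\zeta(t)) \, dt
  = H_{A_j'}(\zeta_{j-1}) + \kappa_j^2 \int_0^1 (1-t) H_{I_j}(\zeta(t)) \, dt.
\end{equation}

Let $b_j$ be the maximum of $|H_I(\zeta_0)|$ over the words of length one and the words $I_1, \ldots, I_j$. Then
$b_k = \mu$ and $b_0 \le r |B(y)^T \xi_0|$. Both $i_j$ and $J_j$ occur among the words defining $b_{j-1}$. Since
$\kappa_{j-1} = \kappa_j^2$ for $j \ge 2$, estimate \eqref{SmallChange} gives
$$
  |H_{A_j'}(\zeta_{j-1})| \le 2 \kappa_j b_{j-1} + C \kappa_j^3 \mu,
$$
and this is obvious for $j=1$. Also by \eqref{SmallChange}, the last integral in \eqref{AngleDerivative} differs from
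$\frac12 H_{I_j}(\zeta_0)$ by at most $C \kappa_j \mu$. Consequently,
$$
  b_j \le \frac{2 |\Delta_j|}{\kappa_j^2} + \frac{4 b_{j-1}}{\kappa_j} + C \kappa_j \mu.
$$
Put $S = b_0 + \max_j |\Delta_j|$. Using $\kappa_{j-1}/\kappa_j = \kappa_j$, one obtains by induction
$$
  b_j \le C_j \kappa_j \mu + M_j S,
$$
where $M_j$ may depend on $\kappa$, but not on $r$, $\theta$, $y$ or $\xi$. For $j=k$ this reads
$\mu \le C_k \kappa \mu + M_k S$. If $C_k \kappa \le 1/2$, then $\mu \le 2 M_k S$, as required.
\end{proof}

In particular, for a $B$-regular map $G$ and any $r \in (0,1]$, the map $(x,\theta) \mapsto \Phi_{r,\theta}(G(x))$ has a
surjective derivative at every point. Thus the angles restore the missing constraint qualification.

\subsection{The penalty term}

For $p>0$ define
\begin{equation} \label{ExplicitTerm}
  V(y,p,\theta) = \frac{h\big( \Phi_{r,\theta}(y) \big)}{r^{2s-1}} + p, \qquad r = \frac{p}{1+p},
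\end{equation}
and define $V(\cdot,q_0)$ as in Definition~\ref{Def_Term}.

\begin{theorem} \label{Th_Explicit}
Let $B$ have step at most $s$, where $s \ge 2$, and let $\kappa$ be sufficiently small. Then \eqref{ExplicitTerm} is a
$B$-steep singular term with some constant $a>0$. Moreover, there exists $C>0$ such that for all $y$ near the origin
\begin{equation} \label{TwoSided}
  a \, d(y) \le \inf_{q \in P_N} V(y,q) \le C \, d(y).
\end{equation}
\end{theorem}

\begin{proof}
For $p>0$ the function $V$ is smooth, and $V \ge p$ with equality at $y = \Phi_{r,\theta}^{-1}(0)$. If $V \le c$, then
$p \le c$, and \eqref{Kinematic} and \eqref{Displacement} give
\begin{equation} \label{Sublevel}
  |y| \le C r + \sqrt{c} \, r^{s - 1/2}.
\end{equation}
Hence $V$ is a singular term.

Fix a point with $p>0$, and put $\sigma = \sigma(y,q)$, $z = \Phi_{r,\theta}(y)$ and $\xi = r^{1-2s} \nabla h(z)$. In the
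notation of Lemma~\ref{Lmm_Transversality}, $\xi_0 = \nabla_y V$ and
$\langle \xi, \partial_{\theta_j} \Phi_{r,\theta}(y) \rangle = \partial_{\theta_j} V$. Since $r \le p$ and
$|\partial_{\theta_j} V| \le p \sigma$, the lemma yields
\begin{equation} \label{MainEstimate}
  \| (y, \nabla_y V) \|_r + \| (z,\xi) \|_r + \big| \langle \xi, r \partial_r \Phi_{r,\theta}(y) \rangle \big|
  \le C p \sigma.
\end{equation}
On the other hand, $\|(z,\xi)\|_r \ge c\, r^{1-s} \sqrt{h(z)}$ by \eqref{Kinematic}. Therefore
$h(z) \le C p^2 r^{2s-2} \sigma^2$. As $dr/dp = r^2/p^2$, it follows that
$$
  \sigma \ge \partial_p V
  = 1 + \frac{r^2}{p^2} \Big( \langle \xi, \partial_r \Phi_{r,\theta}(y) \rangle - (2s-1) \frac{h(z)}{r^{2s}} \Big)
  \ge 1 - C \sigma - C \sigma^2.
$$
Thus $\sigma$ is bounded below by a positive constant $a$.

The first inequality in \eqref{TwoSided} is Lemma~\ref{Lmm_LowerBound}. To prove the second, let $y \ne 0$ be close to
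the origin, so that $d(y)$ is small, and let $r$ be small. Fix any $\theta_1, \ldots, \theta_k$ and put
$z' = e^{A_k} \circ \cdots \circ e^{A_1}(y)$. Join $z'$ to $y$ by reversing these flows, and then join $y$ to $0$ by a
control of constant norm at most $2 d(y)$. The function $\chi$ is bounded away from zero near the origin. Hence the
resulting path satisfies the assumption of Theorem~\ref{Th_NSW} with $\delta = C (\kappa^{1/s} r + d(y))$. We obtain a
field $A = \sum c_I Y_I$ such that
$$
  e^{A}(z') = 0, \qquad |c_I| \le \big( C' (\kappa^{1/s} r + d(y)) \big)^{|I|},
$$
where $C'$ does not depend on $\kappa$. Let $\kappa$ be so small that $C' \kappa^{1/s} \le 1/2$, and take
$r = 2 C' d(y)$. Then $|c_I| \le r^{|I|}$, so $A = A_{k+1}$ for suitable angles $\vartheta_I$. For these parameters
$\Phi_{r,\theta}(y) = 0$ and $V = p \le 2r = 4 C' d(y)$.
\end{proof}

By Lemma~\ref{Lmm_LowerBound}, the order of the upper bound in \eqref{TwoSided} cannot be improved by any $B$-steep
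singular term.

\section{Steep terms with one parameter}
\label{Sect_OneParameter}

We now drop the bracket condition and determine exactly when steep terms exist. The term constructed here has the same
parameter space as \eqref{HN}, but it is not given by a formula.

\begin{theorem} \label{Th_Characterization}
For smooth vector fields $B_1, \ldots, B_m$ on $\R^n$ the following statements are equivalent:
\begin{enumerate}
\item $B$ is locally controllable;
\item for every target point there exists a $B$-steep singular term on $\R^n \times \R_+$;
\item for every target point there exists a $B$-steep singular term on $\R^n \times P_N$ for some $N$.
\end{enumerate}
\end{theorem}

\subsection{Contraction by feedback}

In this subsection $B$ is locally controllable. We use this assumption through the following property:
\begin{itemize}
\item[$(*)$] on every nonempty embedded submanifold of dimension less than $n$ there is a point at which some $B_i$ is
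not tangent to the submanifold.
\end{itemize}
Indeed, otherwise all trajectories with small $\|u\|_1$ that start at a given point of the submanifold would remain in
it.

By a \textit{feedback} we mean a smooth map $v \colon \R^n \times (0,1) \to \R^m$ with compact support. Let $\Psi_t$ be
the flow of $\dot y = B(y) v(y,t)$. The feedback \textit{sends} a compact set $K$ into a set $O$ if
$\Psi_1(K) \subset O$, and its \textit{cost} on $K$ is
$$
  \int_0^1 \max_{z \in K} |v(\Psi_t(z), t)| \, dt.
$$
Feedbacks can be reversed and, after a rescaling of time, concatenated. Rescaling does not change the cost. For an open
set $U$, the maps $\Psi_1$ of feedbacks supported in $U \times (0,1)$ therefore form a group $\Gamma(U)$. It contains
$e^{\beta B_i}$ for all $\beta \in C_c^\infty(U)$.

The first lemma is a simple approximate form of controllability on the diffeomorphism group
(cf.~\cite{AgrachevCaponigro}).

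\begin{lemma} \label{Lmm_Far}
For any $R > \rho > 0$ there exists a feedback that vanishes on $D(\rho/2)$ and sends $D(R)$ into $D(\rho)$.
\end{lemma}

\begin{proof}
Let $U = \R^n \setminus D(\rho/2)$, and let $\mathcal{W}$ be the set of fields $\Psi_*(\beta B_i)$ with
$\Psi \in \Gamma(U)$, $\beta \in C_c^\infty(U)$ and $1 \le i \le m$. Their flows belong to $\Gamma(U)$, and $\mathcal{W}$
is closed under multiplication by smooth functions. Apply Theorem~\ref{Th_Orbit} to the fields $\beta B_i$ on $U$. The
$B_i$ are tangent to the orbits, so by $(*)$ every orbit has dimension $n$. Hence the fields from $\mathcal{W}$ span
$\R^n$ at every point of $U$.

Take a radial field $W$ with compact support in $U$ such that $e^W(D(R)) \subset D(3\rho/4)$. By a partition of unity,
$W = W_1 + \cdots + W_l$ with $W_i \in \mathcal{W}$. By the Lie--Trotter formula, the maps
$(e^{W_1/j} \circ \cdots \circ e^{W_l/j})^j \in \Gamma(U)$ converge uniformly to $e^W$ as $j \to \infty$. For large $j$
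they send $D(R)$ into $D(\rho)$.
\end{proof}

Call a compact set $K$ \textit{$\varepsilon$-collapsible} if for every open set $O \ni 0$ some feedback sends $K$ into
$O$ at a cost less than $\varepsilon$ on $K$. The bound on the cost must not depend on $O$. The proof of the next lemma
runs Krener's construction of reachable submanifolds \cite{Krener} backwards.

\begin{lemma} \label{Lmm_Near}
For every $\varepsilon>0$ there exists $\rho>0$ such that $D(\rho)$ is $\varepsilon$-collapsible.
\end{lemma}

\begin{proof}
We prove the following claim by induction on $l = 0, \ldots, n$. For every $\varepsilon>0$ there is a nonempty bounded
embedded submanifold $S$ of dimension $l$ such that $\cl S$ is $\varepsilon$-collapsible and $d < \varepsilon$ on $S$.
For $l=0$ take $S = \{0\}$.

Let $S$ be such a submanifold with $l<n$. By $(*)$, some $B_i$ is not tangent to $S$ at some point. For a small compact
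neighbourhood $S'$ of this point in $S$ and a small $\delta \in (0,\varepsilon)$, the map $(z,t) \mapsto e^{t B_i}(z)$
embeds a neighbourhood of $S' \times [-\delta,\delta]$ in $S \times \R$ into $\R^n$. Let $K$ be the image of
$S' \times [-\delta,\delta]$, and choose $\beta \in C_c^\infty(\R^n)$ with $\beta(e^{t B_i}(z)) = -t$ on $K$.

In time $T$ the flow of $\beta B_i$ takes $e^{t B_i}(z)$ to $e^{t e^{-T} B_i}(z)$, and its cost on $K$ is at most
$\int_0^T \delta e^{-t} dt < \delta$. Given $O$, take a feedback that sends $\cl S$ into $O$ at a cost less than
$\varepsilon$. By continuity it does the same for a compact neighbourhood of $\cl S$ in $\R^n$. This neighbourhood
contains $e^{T \beta B_i}(K)$ when $T$ is large. Thus $K$ is $2\varepsilon$-collapsible, and $d < 2\varepsilon$ on $K$.
Since $K$ contains a submanifold of dimension $l+1$ and $\varepsilon$ is arbitrary, the claim follows.

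For $l=n$ the set $S$ is open, and a control with $\|u\|_1 < \varepsilon$ steers $0$ into $S$. By approximation we may
assume that $u$ is smooth and has compact support in $(0,1)$. After multiplication by a cut-off function of $y$, it
becomes a feedback that sends a small ball $D(\rho)$ into $S$ at a cost less than $\varepsilon$. Hence $D(\rho)$ is
$2\varepsilon$-collapsible.
\end{proof}

\subsection{Proof of Theorem~\ref{Th_Characterization}}

The second statement obviously implies the third.

Assume the third statement, and fix a target, which we may take to be the origin. Let $V$ be a steep term with constant
$a$, and let $\varepsilon>0$. The set $O$ of all $y$ such that $V(y,q) < a \varepsilon$ for some $q \ne q_0$ is open and
nonempty. By Lemma~\ref{Lmm_LowerBound}, $d < \varepsilon$ on $O$. Take a control with $\|u\|_1 < \varepsilon$ that steers
a point of $O$ to the origin. Its flow maps a neighbourhood of that point in $O$ onto a neighbourhood of the origin, on
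which $d < 2\varepsilon$. Thus $B$ is locally controllable.

It remains to deduce the second statement from the first. Again let the target be the origin. By Lemma~\ref{Lmm_Near}
there are numbers $\rho_j \downarrow 0$, $j \ge 1$, such that $D(\rho_j)$ is $2^{-j}$-collapsible. We define a smooth map
$v \colon \R^n \times \R \to \R^m$ and the flow $\Psi_t$ of $B v$ inductively. For $t \le 1$ put $v = 0$ and
$\Psi_t = \mathrm{id}$. On $[j,j+1]$ let $v$ be the concatenation of two feedbacks:
\begin{itemize}
\item the first, given by Lemma~\ref{Lmm_Far}, vanishes on $D(\rho_j/2)$ and sends $\Psi_j(D(j))$ into $D(\rho_j)$;
\item the second sends $D(\rho_j)$ into $D(\rho_{j+1}/2)$ at a cost less than $2^{-j}$.
\end{itemize}
Put
$$
  c_j(t) = \max_{|z| \le j} |v(\Psi_t(z),t)|, \qquad R_j(t) = \max_{|z| \le j} |\Psi_t(z)|.
$$
For every integer $l>j$ one has $\Psi_l(D(j)) \subset D(\rho_l/2)$. During $[l,l+1]$ this set is first at rest and is
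then moved at a cost less than $2^{-l}$. Hence the continuous function $c_j$ is integrable on $\R$. Since $B$ is bounded
near the origin, it also follows that $R_j(t) \to 0$ as $t \to +\infty$. In particular, $R_j$ is bounded.

Choose $T_j$ such that $R_j(t) \le 1/j$ for $t \ge T_j$. Choose a smooth integrable function $m_j \ge c_j$ for which
$M_j(t) = \int_t^\infty m_j(t') \, dt'$ satisfies $M_j(T_j) \ge j$. Let $\{\psi_j\}_{j \ge 1}$ be a locally finite smooth
partition of unity on $\R^n$, with $\psi_j$ supported in $D(j)$. For $p>0$ define
$$
  V(y,p) = p + \sum_{j \ge 1} \psi_j(z) M_j(t), \qquad t = -\ln p, \quad z = \Psi_t^{-1}(y),
$$
and define $V(\cdot,0)$ as in Definition~\ref{Def_Term}. Then $V$ is smooth for $p>0$, and $V \ge p$.

Every point with $p>0$ lies on a curve $t \mapsto (\Psi_t(z), e^{-t})$. Along this curve $V \to 0$ as $t \to +\infty$,
and
$$
  p + |v| \le p + \sum_j \psi_j(z) m_j(t) = - \frac{dV}{dt}
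  = p \, \partial_p V - \langle B^T \nabla_y V, v \rangle \le (p + |v|) \, \sigma.
$$
Thus $\sigma \ge 1$ everywhere in $\{p>0\}$.

Finally, let $V(y,p) \le c$ with $p>0$. Then $p \le c$, and for some $j$ one has $|z| \le j$ and $M_j(t) \le c$. Fix any
integer $l>c$. If $j \le l$, then $|y| \le R_l(t)$. If $j>l$, then $M_j(t) < j$, so $t > T_j$ and $|y| \le 1/j$. In both
cases
$$
  |y| \le \max\{ R_l(-\ln p), \ 1/l \}.
$$
Since $l>c$ is arbitrary, on the set $\{V \le c\}$ the variable $y$ is bounded and tends to zero as $p \to 0$. Therefore
$V$ is a $B$-steep singular term. \qed

\begin{remark}
Let $B$ be locally controllable and have constant rank less than $n$. By Theorem~\ref{Th_Characterization} and
Proposition~\ref{Prp_Obstruction}, the least number of parameters in a smooth coercive steep term is exactly one.
\end{remark}

\section{Optimal control problems with a terminal constraint}
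\label{Sect_Control}

Consider the system
\begin{equation} \label{System}
  \dot y = b(t,y) + B(y) u, \quad t \in [0,1], \qquad y(0) = y_0,
\end{equation}
where $b$ is smooth. In this section we assume that for every $R>0$ the trajectories with $\|u\|_1 \le R$ exist on
$[0,1]$ and stay in a bounded set. This holds, for instance, if $b$ and $B$ grow at most linearly in $y$. Then the
endpoint map $G(u) = y(1)$ is smooth on $L^1$, and by Gronwall's inequality its first two derivatives are bounded on
bounded sets. The adjoint of its derivative is given by
\begin{equation} \label{Adjoint}
  (G'(u)^* \xi)(t) = B(y(t))^T \xi(t), \qquad
  \dot\xi(t) = - D_y \big( b + B u(t) \big)^T \xi(t), \quad \xi(1) = \xi.
\end{equation}

\subsection{Lipschitz costs}

\begin{theorem} \label{Th_Lipschitz}
Let $B$ be locally controllable. There exist a singular term $V$ and $a>0$, depending only on $B$, with the following
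property. For every $b$ and $y_0$ satisfying the assumption above, every cost $f$ that is Lipschitz continuous on $L^1$
with constant $L>0$, and every $\lambda > L/a$, the function $F_\lambda(u,q) = f(u) + \lambda V(y(1),q)$ has no
infeasible inf-stationary points. Its global minimizers, local minimizers and inf-stationary points are exactly the pairs
$(u,q_0)$ in which $u$ has the same property for the problem
$$
  \min f(u) \quad \text{subject to} \quad y(1) = 0.
$$
Any $B$-steep singular term with constant $a$ can be used.
\end{theorem}

\begin{proof}
The function in \eqref{Adjoint} is continuous in $t$, so its $L^\infty$ norm is at least its norm at $t=1$. Thus $G$ is
$B$-regular with $\tau=1$. It remains to apply Theorem~\ref{Th_Characterization} and Proposition~\ref{Prp_Transfer}.
\end{proof}

\begin{example} \label{Ex_Martinet}
Let $\dot y_1 = u_1$, $\dot y_2 = u_2$, $\dot y_3 = y_1^2 u_2$ and $y_0 = (0,0,1)$. This system has step at most three,
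and $|G(u)| \ge 1 - \|u\|_1^3$. For $f(u) = \|u\|_1$ and the term \eqref{HN} with $w=0$ one has
$$
  F_\lambda(u,p) \ge f(u) + 2 \lambda |G(u)| \ge 2\lambda + \|u\|_1 - 2 \lambda \|u\|_1^3, \qquad
  F_\lambda(0,1) = 2\lambda.
$$
Hence, for every $\lambda$, the infeasible control $u=0$ gives a local minimizer of the Huyer--Neumaier function and of
the nonsmooth penalty function $f + 2\lambda|G|$. The same is true for $f(u) = \frac12\|u\|_2^2$. With
$f(u) = \|u\|_1$, the term \eqref{ExplicitTerm} leaves no infeasible stationary points as soon as $\lambda > 1/a$.
\end{example}

\subsection{The minimum energy problem}

From now on $b=0$, $X = L^2$ and $f(u) = \frac12 \|u\|_2^2$. Proposition~\ref{Prp_Transfer} does not apply here, since
$f$ is not globally Lipschitz and the $L^2$ norm in \eqref{Adjoint} does not control the value at $t=1$. We use an
approximate conservation law instead.

\begin{lemma} \label{Lmm_Conservation}
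Let $V$ be a singular term, let $p>0$ and $\|u\|_2 \le R$, and let $g = \nabla_u F_\lambda(u,q)$. Then, at the point
$(G(u),q)$,
$$
  \lambda |B^T \nabla_y V| \le \|u\|_2 + \big( 1 + C \lambda |\nabla_y V| \big) \|g\|_2,
$$
where $C$ depends only on $B$, $y_0$ and $R$.
\end{lemma}

\begin{proof}
One has $g = u + \lambda w$, where $w(t) = B(y(t))^T \xi(t)$ is given by \eqref{Adjoint} with $\xi = \nabla_y V$.
Differentiation gives $\dot w = \Lambda u$, where the matrix
$\Lambda_{ij}(t) = \langle \xi(t), [B_j,B_i](y(t)) \rangle$ is skew-symmetric and $|\Lambda(t)| \le C |\nabla_y V|$.
Hence
$$
  \langle w, \dot w \rangle = \langle w, \Lambda (g - \lambda w) \rangle = \langle w, \Lambda g \rangle.
$$
It follows that $|w(1)| \le |w(t)| + C |\nabla_y V| \|g\|_2$ for all $t$. Integrate over $t$ and use
$\lambda \|w\|_1 \le \|u\|_2 + \|g\|_2$.
\end{proof}

\begin{theorem} \label{Th_Energy}
Let $b=0$ and $f(u) = \frac12\|u\|_2^2$, and let $V$ be a $B$-steep singular term with constant $a$. If
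$\lambda > d(y_0)/a$, then the global minimizers of $F_\lambda$ on $L^2 \times P_N$ are exactly the pairs $(u,q_0)$ in
which $u$ is a control of minimum energy steering $y_0$ to $0$. For every $\lambda>0$, each inf-stationary point of
$F_\lambda$ with $\|u\|_2 < \lambda a$ belongs to $\Omega \times \{q_0\}$.
\end{theorem}

\begin{proof}
Put $d_0 = d(y_0)$, which is finite by Lemma~\ref{Lmm_LowerBound}. Reparametrizing trajectories with constant speed shows
that the optimal value is $d_0^2/2$. The same lemma gives
$d_0 \le \|u\|_1 + d(G(u)) \le \|u\|_2 + \varphi(u,q)/a$. Therefore, wherever $\varphi$ is finite,
$$
  F_\lambda(u,q) \ge \frac{d_0^2}{2} + d_0 \big( \|u\|_2 - d_0 \big) + \lambda \varphi(u,q)
  \ge \frac{d_0^2}{2} + \Big( \lambda - \frac{d_0}{a} \Big) \varphi(u,q).
$$
This proves the first assertion. At an inf-stationary point with $p>0$ one has $g=0$ and $\nabla_q V = 0$, so
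$|B^T \nabla_y V| \ge a$. Lemma~\ref{Lmm_Conservation} then gives $\|u\|_2 \ge \lambda a$.
\end{proof}

The theorem makes no assumption about Lagrange multipliers, so it covers strictly abnormal minimizers as well.

\subsection{The gradient method}

Let $V$ be the term \eqref{ExplicitTerm}. Regard $F_\lambda$ as a smooth function of $\omega = (u,p,\theta)$ on the open
subset $\{p>0\}$ of the Hilbert space $L^2 \times \R \times \R^N$, with the usual product inner product. Consider the
iteration
$$
  \omega_{l+1} = \omega_l - t_l \nabla F_\lambda(\omega_l),
$$
where $t_l$ is the largest of the numbers $1, \frac12, \frac14, \ldots$ for which $p_{l+1} > 0$ and
$$
  F_\lambda(\omega_{l+1}) \le F_\lambda(\omega_l) - \frac{t_l}{2} \| \nabla F_\lambda(\omega_l) \|^2.
$$

\begin{theorem} \label{Th_Gradient}
Let $b=0$ and $f(u) = \frac12\|u\|_2^2$, let $B$ have step at most $s$, where $s \ge 2$, and let $V$ and $a$ be as in
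Theorem~\ref{Th_Explicit}. Let $\omega_0$ be any point with $p>0$, and let $\lambda>0$ satisfy
$F_\lambda(\omega_0) \le \lambda^2 a^2 / 8$, as all sufficiently large $\lambda$ do. Then there exists $C>0$, depending
only on $B$, $y_0$, $V$ and $\lambda$, such that for every $\varepsilon \in (0,1)$ the inequality
$$
  p_l + |G(u_l)| < \varepsilon
$$
holds for all but at most $C \varepsilon^{1-4s}$ indices $l$. In particular, $G(u_l) \to 0$. The sequence $\{u_l\}$ is
bounded in $L^2$, and each of its weak cluster points steers $y_0$ to $0$.
\end{theorem}

\begin{proof}
All iterates lie in the set $\Sigma = \{ p>0, \ F_\lambda \le \lambda^2 a^2/8 \}$. On $\Sigma$ one has
$\|u\|_2 \le \lambda a/2$ and $V \le \lambda a^2/8$. Hence $p$ is bounded, $r$ and $p$ are comparable, and
$|G(u)| \le C p$ by \eqref{Sublevel}. It therefore suffices to count the indices with $p_l \ge \varepsilon$.

We first bound $\gamma = \|\nabla F_\lambda\|$ from below on $\Sigma$. The point $y = G(u)$ stays in a compact set, on
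which $\|(y,\xi)\|_r \ge c\, r^s |\xi|$. Thus \eqref{MainEstimate} gives $|\nabla_y V| \le C p^{1-s} \sigma$. By
Lemma~\ref{Lmm_Conservation} and the definition of the metric on $P_N$,
$$
  \lambda |B^T \nabla_y V| \le \frac{\lambda a}{2} + \big( 1 + C p^{1-s} \sigma \big) \gamma, \qquad
  \lambda |\nabla_q V| \le \max\{ 1, p^{-1} \} \, \gamma.
$$
Since $\sigma \ge a$, $s \ge 2$ and $p$ is bounded, these inequalities imply
$\lambda \sigma \le \lambda \sigma / 2 + C p^{1-s} \sigma \gamma$. Consequently,
\begin{equation} \label{GradientBound}
  \| \nabla F_\lambda \| \ge c \, p^{s-1} \quad \text{on } \Sigma.
\end{equation}

On the set $\{ \|u\|_2 \le \lambda a/2 + 1, \ p \ge \varepsilon/2 \}$, formula \eqref{ExplicitTerm} gives
$\|\nabla F_\lambda\| \le C \varepsilon^{-2s}$ and $\|\nabla^2 F_\lambda\| \le C \varepsilon^{-2s-1}$. Let
$p_l \ge \varepsilon$. For a sufficiently small constant $c>0$, every step $t \le c\, \varepsilon^{2s+1}$ keeps the trial
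point in this set and passes the decrease test. Hence $t_l \ge c\, \varepsilon^{2s+1}/2$. By \eqref{GradientBound}, the
iteration decreases $F_\lambda$ by at least a constant multiple of
$\varepsilon^{2s+1} \varepsilon^{2s-2} = \varepsilon^{4s-1}$. As $F_\lambda \ge 0$, there are at most
$C \varepsilon^{1-4s}$ such indices.

The last assertion follows from the weak sequential continuity of the endpoint map on $L^2$.
\end{proof}

\begin{remark}
Theorem~\ref{Th_Gradient} concerns feasibility only. We do not claim that the cluster points are optimal or stationary
for the constrained problem, nor that the exponent $4s-1$ is sharp.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AgrachevCaponigro}
A.~A. Agrachev and M.~Caponigro.
Controllability on the group of diffeomorphisms.
\textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26:2503--2509, 2009.

\bibitem{AgrachevSachkov}
A.~A. Agrachev and Yu.~L. Sachkov.
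\textit{Control Theory from the Geometric Viewpoint}.
Springer, Berlin, 2004.

\bibitem{Amann}
H.~Amann.
A note on degree theory for gradient mappings.
\textit{Proc. Amer. Math. Soc.}, 85:591--595, 1982.

\bibitem{Brockett}
R.~W. Brockett.
Asymptotic stability and feedback stabilization.
In \textit{Differential Geometric Control Theory}, pages 181--191. Birkh\"auser, 1983.

\bibitem{Chitour}
Y.~Chitour.
A continuation method for motion-planning problems.
\textit{ESAIM Control Optim. Calc. Var.}, 12:139--168, 2006.

\bibitem{ChitourJeanLong}
Y.~Chitour, F.~Jean, and R.~Long.
A global steering method for nonholonomic systems.
\textit{J. Differential Equations}, 254:1903--1956, 2013.

\bibitem{Coron}
J.-M. Coron.
Global asymptotic stabilization for controllable systems without drift.
\textit{Math. Control Signals Systems}, 5:295--312, 1992.

\bibitem{Dolgopolik}
M.~V. Dolgopolik.
A unifying theory of exactness of linear penalty functions II: parametric penalty functions.
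arXiv:1807.05570.

\bibitem{DolgopolikControl}
M.~V. Dolgopolik.
Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints.
arXiv:1909.09886.

\bibitem{HuyerNeumaier}
W.~Huyer and A.~Neumaier.
A new exact penalty function.
\textit{SIAM J. Optim.}, 13:1141--1158, 2003.

\bibitem{Krener}
A.~J. Krener.
A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems.
\textit{SIAM J. Control}, 12:43--52, 1974.

\bibitem{LerarioRizziTiberio}
A.~Lerario, L.~Rizzi, and D.~Tiberio.
A sub-Riemannian endpoint map with no regular values.
arXiv:2609.05991.

\bibitem{Montgomery}
R.~Montgomery.
Abnormal minimizers.
\textit{SIAM J. Control Optim.}, 32:1605--1620, 1994.

\bibitem{MorinPometSamson}
P.~Morin, J.-B. Pomet, and C.~Samson.
Design of homogeneous time-varying stabilizing control laws for driftless controllable systems via oscillatory
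approximation of Lie brackets in closed loop.
\textit{SIAM J. Control Optim.}, 38:22--49, 1999.

\bibitem{MorinSamson}
P.~Morin and C.~Samson.
A characterization of the Lie algebra rank condition by transverse periodic functions.
\textit{SIAM J. Control Optim.}, 40:1227--1249, 2001.

\bibitem{NagelSteinWainger}
A.~Nagel, E.~M. Stein, and S.~Wainger.
Balls and metrics defined by vector fields I: basic properties.
\textit{Acta Math.}, 155:103--147, 1985.

\bibitem{Scagliotti}
A.~Scagliotti.
A gradient flow equation for optimal control problems with end-point cost.
arXiv:2107.00556.

\bibitem{Sontag}
E.~D. Sontag.
Control of systems without drift via generic loops.
\textit{IEEE Trans. Automat. Control}, 40:1210--1219, 1995.

\bibitem{SussmannOrbits}
H.~J. Sussmann.
Orbits of families of vector fields and integrability of distributions.
\textit{Trans. Amer. Math. Soc.}, 180:171--188, 1973.

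\bibitem{SussmannContinuation}
H.~J. Sussmann.
A continuation method for nonholonomic path-finding problems.
In \textit{Proceedings of the 32nd IEEE Conference on Decision and Control}, pages 2718--2723, 1993.

\end{thebibliography}

\end{document}
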